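# Sharp Stability Bounds Modulo Permutation for Graph Filters on Rewired Sparse Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability of a graph filter is defined by an operator distance minimized over all relabelings of the nodes, but it is usually estimated with the labels held fixed. We bound the minimum from both sides for planted partition graphs of mean degree $d=\Theta(\log n)$ in which a fixed fraction $p\in(0,1]$ of the edges is rewired at random. Consider a filter $h(L_U/d)$, where $L_U$ is the unnormalized Laplacian and $h$ is a fixed $C^3$ frequency response. With high probability, and up to $o(1/\sqrt d)$, its distance lies between $|h'(1)|\sqrt{3/d}$ and $|h'(1)|\sqrt{8/d}$. No low pass or spectral gap condition is needed. Neither constant can be improved: $\sqrt8$ is exact at $p=1$, and $\sqrt3$ is approached when $p$ is small and $d/\log n$ is large. For the normalized Laplacian above the connectivity threshold, we prove the same bounds with $\sqrt{8p}$ in place of $\sqrt3$.

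## 1. Introduction

Graph convolutional networks are assembled from graph filters, so their robustness depends on how a filter reacts to a change of topology. Gama, Bruna and Ribeiro [2] measure this by the *operator distance modulo permutation*. It is the spectral norm of the difference between the two filters after the best relabeling of the nodes. Perturbation bounds such as [2–4] are most useful when few edges change.

Nguyen, He and Wai [1] treat the case in which a constant fraction of the edges of a sparse planted partition graph is rewired. Their bounds for low pass filters have two parts. One is proportional to the low pass ratio and does not decay with $n$ for a fixed response. The other is $O(1/\sqrt{\log n})$ for the normalized Laplacian. For the unnormalized Laplacian it is $o(1)$, given two blocks and a spectral gap condition. They keep the node labels fixed, and note that this gives an upper bound on the distance of [2]. This leaves a question: *how stable is a filter under extensive rewiring once relabeling is allowed?*

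We show that the answer is governed by the slope of the response at the mean degree. The following results hold for planted partition graphs of mean degree $d=\Theta(\log n)$, a fixed rewiring ratio $p$ and a fixed $C^3$ response $h$, up to errors $o(1/\sqrt d)$.

- We prove a lower bound valid for all $n!$ relabelings at once (Theorem 1). For the unnormalized Laplacian it is at least $|h'(1)|\sqrt{3/d}$, however small $p$ is. For the normalized Laplacian above the connectivity threshold it is $|h'(1)|\sqrt{8p/d}$, so the rate $1/\sqrt{\log n}$ in [1] cannot be improved when $h'(1)\ne0$.
- We construct a relabeling that achieves $|h'(1)|\sqrt{8/d}$ in both cases (Theorem 2). Modulo permutation, the low pass condition, the spectral gap condition and the non-decaying term of [1] can therefore all be removed. At $p=1$ the two bounds coincide.
- We show that $\sqrt3$ is also optimal. It is approached by a relabeling made of 3-cycles when $p$ is small and $d/\log n$ is large (Theorem 3).

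For the unnormalized Laplacian with $h'(1)\neq0$, rewiring one percent of the edges thus costs asymptotically at least $\sqrt{3/8}\approx61\%$ as much as drawing a new graph.

**Related Works.** Upper bounds with fixed labels on random graphs appear in [1, 5, 6], and [7] studies stability averaged over input signals. Minimization over relabelings has mostly been studied in Frobenius norm, where it is the graph matching problem. For sufficiently correlated graphs the original labeling is then optimal [8], and for independent graphs of polynomial degree the optimal overlap was found in [9]. Frobenius estimates give lower bounds for linear filters through $\|X\|\ge\|X\|_F/\sqrt n$, but this route cannot give a constant above $2\sqrt p$. In spectral norm the minimization is hard in the worst case [10], and we know of no earlier evaluation of it on sparse random graphs.

Our proofs use several known ideas. The lower bound combines Alon–Boppana test vectors [11] with the disjointness argument of [12]. The upper bound matches nodes by degree profiles, which were used for graph matching in [13]. It also adapts the nonbacktracking method of [14, 15], and compares sampling with and without replacement in the spirit of [16].

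**Notations.** We write $\|\cdot\|$ for the spectral or Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For a node set $U$, $\mathbf 1_U$ is its indicator and $I_U=\mathrm{Diag}(\mathbf 1_U)$. The matrix of a permutation $\pi$ is given by $Pe_x=e_{\pi x}$. "W.h.p." means with probability tending to one as $n\to\infty$, with all other parameters fixed.

## 2. Preliminaries

**Block Model and Edge Rewiring.** Fix $k\ge1$, $\alpha\ge0$, $\beta>0$ and $p\in(0,1]$. The graph $\mathcal G$ has $k$ blocks of $n/k$ nodes. Pairs are joined independently, with probability $b=(\alpha+\beta)\log n/n$ inside a block and $b=\beta\log n/n$ across blocks. Put
$$d=(\alpha/k+\beta)\log n .$$
The graph $\hat{\mathcal G}$ is obtained by the scheme of [1], with independent deletions. Each edge is deleted with probability $p$, and then each vacant pair is filled with probability $q=pb/(1-(1-p)b)$. At $p=1$ the two graphs are independent.

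**Graph Filters and Their Stability.** Let $A$ and $D$ be the adjacency and degree matrices. Put $L_U=D-A$ and $L_{\sf norm}=D^{-1/2}L_UD^{-1/2}$. Hats refer to $\hat{\mathcal G}$. We make one assumption throughout.

**H1.** *The response $h\in C^3(\mathbb R)$ is real and does not depend on $n$. The graph shift operator (GSO) is $S=L_U/d$ or $S=L_{\sf norm}$. In the second case, $\alpha/k+\beta>1$.*

The last condition ensures that w.h.p. all degrees are $\Omega(d)$. All four filters in Table 1 of [1] satisfy H1. The distance of [2] is
$$\mathbb D^{\mathcal P}_h=\min_\pi\|h(S)-Ph(\hat S)P^\top\|.$$
The distance $\mathbb D_h$ of [1] takes $P=I$, so our lower bounds apply to it too.

The spectra are bounded w.h.p., so we may assume that $h$ has compact support.

**Lemma 1.** *For symmetric $S,S'$ and $X=S-S'$, we have $\|h(S)-h(S')\|\le C_h\|X\|$ and*
$$\|h(S)-h(S')-h'(1)X\|\le C_h\big(\|(S-I)X\|+\|X\|^2\big).$$

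*Proof.* Write $h(\lambda)=\int\psi(t)e^{it(\lambda-1)}dt$. Plancherel and Cauchy–Schwarz give $\int(1+t^2)|\psi|<\infty$. By Duhamel's formula,
$$h(S)-h(S')=\int it\,\psi(t)\int_0^1e^{ist(S-I)}Xe^{i(1-s)t(S'-I)}\,ds\,dt .$$
This gives the first bound. Replacing the inner integrand by $X$ gives $h'(1)X$, and changes that integrand by at most $|t|(\|(S-I)X\|+\|(S'-I)X\|)$. Finally, $(S'-I)X=(S-I)X-X^2$. ∎

**A Three-Layer Multigraph.** We can write $\mathcal G=\mathcal G_0\cup\mathcal G_1$ and $\hat{\mathcal G}=\mathcal G_0\cup\mathcal G_2$. The three *layers* are independent, with edge probabilities $(1-p)b$, $q$ and $q$. Layer 0 is omitted if $p=1$.

We generate a layer of edge probability $b'$ by placing a Poisson number of *arcs*, of mean $-\frac12\log(1-b')$, on each ordered pair of nodes, including loops. Let $N_i$ be the matrix of arc counts of layer $i$, and let $A_i=N_i+N_i^\top$. Distances ignore the directions of arcs. The following hold w.h.p. for the union of the layers.

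- **(F1)** All degrees are $O(d)$. This fails with probability at most $n^{-2}$.
- **(F2)** Each ball of radius 3 becomes a tree after deleting $O(1)$ arcs. Only $d^{O(1)}$ arcs are loops or are parallel to another arc.
- **(F3)** $\|N_i-\mathbb EN_i\|=O(\sqrt d)$.

The first two are standard first moment bounds. For (F3), recall that a graph with independent edges of probability $O(\log n/n)$ satisfies $\|A-\mathbb EA\|=O(\sqrt{\log n})$ w.h.p. [17, Theorem 5.2]. Apply this to the bipartite graph of tails and heads, and use (F2) for repeated arcs.

By (F2), removing loops and multiplicities changes either GSO by $O(1/d)$. By Lemma 1 this changes $\mathbb D_h^{\mathcal P}$ by $O(1/d)$. We therefore work from now on with $A=A_0+A_1$ and $\hat A=A_0+A_2$, whose degrees we denote by $d_x$ and $\hat d_x$.

Let $\Pi$ be the projection onto vectors that are constant on blocks. Then $\mathbb EA=dM+o(1)$, where $M=\Pi M\Pi$ is symmetric and stochastic. For a permutation $\pi$, put
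$$\Delta=D-P\hat DP^\top,\qquad Y=A-P\hat AP^\top,$$
so that $L_U-P\hat L_UP^\top=\Delta-Y$.

## 3. Main results

We begin with the lower bound. Define
$$\rho(p)=\begin{cases}\dfrac{3-p}{\sqrt{3(1-p)}},&p\le 3/5,\\[2mm] \sqrt{8p},&p\ge3/5.\end{cases}$$
This function is continuous and increases from $\rho(0)=\sqrt3$ to $\rho(1)=\sqrt8$.

**Theorem 1.** *Under H1, w.h.p.,*
$$\sqrt d\;\mathbb D^{\mathcal P}_h\ \ge\ \begin{cases}\rho(p)\,|h'(1)|-o(1),&S=L_U/d,\\ \sqrt{8p}\,|h'(1)|-o(1),&S=L_{\sf norm}.\end{cases}$$

For $L_U$, a good relabeling must move many nodes in order to match degrees. A typical moved node loses its neighborhood, and this produces the constant $\sqrt3$.

*Proof.* Take $S=L_U/d$ first. All estimates below are uniform in $\pi$.

*Step 1: linearization.* By (F3) and Markov's inequality for $\sum_x(d_x-d)^4$, we have $\mathrm{tr}(S-I)^4=o(n/d)$ w.h.p. The same holds for $\hat S$. Taylor's formula then gives
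$$Z:=\sqrt d\,\big(h(S)-Ph(\hat S)P^\top\big)=h'(1)\frac{\Delta-Y}{\sqrt d}+E,\qquad\|E\|_F^2=o(n).\tag{1}$$

*Step 2: many nodes move.* By the central limit theorem and Chebyshev's inequality, there is $\gamma>0$ such that w.h.p. each block has at least $2\gamma n$ nodes with $d_x-\hat d_x\ge3\sqrt d$. If $\pi$ fixes $\gamma n$ of them, then (1) gives $|Z_{xx}|\ge3|h'(1)|-o(1)$ for one such $x$, and we are done. So assume that $\pi$ moves at least $\gamma n$ nodes of every block.

*Step 3: removing short cycles.* Fix $m\ge1$ and put $R=12m+4$. Add to the multigraph a *link* $\{x,\pi x\}$ for every moved node $x$. Call a cycle *short* if it has length at most $2R+1$ and contains an arc.

A short cycle with $j$ arcs is determined, up to $O(1)$ choices, by one endpoint of each arc. For fixed $\pi$, the expected number $\nu$ of short cycles is therefore $d^{O(1)}$. The probability that there are $2n$ short cycles with disjoint arc sets is at most $\nu^{2n}/(2n)!=o(1/n!)$.

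Hence w.h.p., for every $\pi$, we can destroy all short cycles by deleting $O(n)$ arcs. We delete these arcs from $Y$ and absorb the change into $E$, so that (1) still holds. In a ball of radius $R$, the fundamental cycles of a breadth-first tree now consist of links. Every arc of the ball is therefore a bridge of the ball.

Let $F$ be the set of fixed points, and put $t_y=(1-p)(M\mathbf 1_F)_y$. Call $y$ *regular* if its remaining degrees in $A$ and $\hat A$ are $d+O(d^{3/4})$ and it has $t_yd+O(d^{3/4})$ layer-0 arcs to $F$. By (F3), all but $o(n)$ nodes are regular.

The number $t_y$ depends only on the block of $y$. Let $t=\max_yt_y\le1-p$. We call *roots* the moved nodes of one block attaining this maximum.

*Step 4: test vectors.* Fix a root $x$. The *level* of a node in its ball is the number of arcs separating it from $x$. The matrix $Y$ maps level $j$ to levels $j\pm1$. Put $g_0=(e_x-e_{\pi x})/\sqrt2$. For $j<m$, let $g_{j+1}$ be the part of $Yg_j/\sqrt d$ on level $j+1$.

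A layer-$i$ arc between $y$ on level $j$ and $z$ on level $j+1$ contributes
$$\mathbf 1\{i\ne2\}\,g_j(y)\,e_z-\mathbf 1\{i\ne1\}\,g_j(\pi y)\,e_{\pi z}$$
to $\sqrt d\,g_{j+1}$. Since arcs are bridges, these contributions have disjoint supports, and at most one arc at $y$ leads to a lower level. Thus
$$\|g_{j+1}\|^2=\sum_y\big[g_j(y)^2+g_j(\pi y)^2-2t_y\,g_j(y)g_j(\pi y)\big]+\mathrm{err}.\tag{2}$$
The error is $o(\|g_j\|^2)$ plus $O(g_j(y)^2+g_j(\pi y)^2)$ for each irregular $y$. The sum in (2) is at least $2(1-t)\|g_j\|^2$. For $j=0$ it is at least $2+t$, because $y=x$ gives the cross term $+t$ and no cross term is negative.

Let $G_j$ have the vectors $g_j$ of all roots as its columns, and put $\omega_j=\|G_j\|_F$. The entries of $G_j$ are $O(d^{-j/2})$. A nonzero entry requires a walk from the root with exactly $j$ arcs and at most $2j+1$ links. So each row has $O(d^j)$ nonzero entries and norm $O(1)$. The errors in (2) therefore sum to $o(n)$ over the roots. Since $\omega_0^2\ge\gamma n$, we obtain $\omega_j^2=\Theta(n)$ and
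$$\omega_1/\omega_0\ge\sqrt{2+t}-o(1),\qquad\omega_{j+1}/\omega_j\ge\sqrt{2(1-t)}-o(1).\tag{3}$$

We also have $\|G_iG_j^\top\|_F^2=O(n)$. Indeed, each term in its expansion is $O(d^{-i-j})$ and gives a closed walk of length at most $R$ with $2(i+j)$ arc crossings. Such a walk crosses each arc an even number of times, so there are $O(nd^{i+j})$ of them.

*Step 5: conclusion.* Take $c_j\ge0$ with $\sum_{j=0}^m c_j^2=1$. Let $U$ and $V$ be the sums of $c_jG_j/\omega_j$ over even and odd $j$, respectively. Different levels are disjoint, so $\mathrm{tr}(U^\top\Delta V)=0$ and $\|U\|_F\|V\|_F\le\frac12$. Also $|\mathrm{tr}(U^\top EV)|\le\|E\|_F\|VU^\top\|_F=o(1)$. Hence
$$\|Z\|\ge2|\mathrm{tr}(U^\top ZV)|=2|h'(1)|\sum_{j<m}c_jc_{j+1}\frac{\omega_{j+1}}{\omega_j}+o(1).$$

Optimizing over $c$ and using (3) gives the top eigenvalue of the tridiagonal matrix with zero diagonal and off-diagonal entries $b_1,b_2,b_2,\dots$, where $b_1^2=2+t$ and $b_2^2=2(1-t)$. As $m\to\infty$, this eigenvalue increases to $2b_2$ if $b_1^2\le2b_2^2$. Otherwise it increases to $b_1^2/\sqrt{b_1^2-b_2^2}$, with an eigenvector that decays geometrically at ratio $b_2/\sqrt{b_1^2-b_2^2}$. In both cases the limit is $\rho(1-t)\ge\rho(p)$. The convergence is uniform in $t$ by Dini's theorem, which proves the first bound.

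For $L_{\sf norm}$, the matrix $I-S=D^{-1/2}AD^{-1/2}$ is entrywise $O(A/d)$, and
$$\|I-S-A/d\|_F^2=O\Big(d^{-3}\sum_x(d_x-d)^2\Big)=o(n/d).$$
So (1) holds with $\Delta=0$. Skip Step 2, take every node as a root, and use $g_0=e_x$. All ratios in (3) are then at least $\sqrt{2p}-o(1)$, which gives $\sqrt{8p}$. ∎

**Remark 1.** The constant 3 in Step 2 can be replaced by any other. For $S=L_U/d$ and $h'(1)\ne0$, this shows that $\sqrt d\,\mathbb D_h\to\infty$. By the next theorem, fixing the labels then loses an unbounded factor, and every optimal relabeling moves a positive fraction of the nodes.

### 3.1. Stability after Relabeling

**Theorem 2.** *Under H1, for either GSO and every $p\in(0,1]$, w.h.p.*
$$\sqrt d\;\mathbb D_h^{\mathcal P}\le\sqrt8\,|h'(1)|+o(1).$$
*In particular, if $p=1$ then $\sqrt d\;\mathbb D_h^{\mathcal P}\to\sqrt8\,|h'(1)|$ in probability.*

There are two difficulties. First, some degrees differ from $d$ by a constant factor, and the filter has a different slope there. We remove their effect by matching almost all neighbors of these nodes. Second, the relabeling depends on the graphs, so bounds for independent entries do not apply directly. We restore independence by resampling.

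We start with a norm bound that tolerates the dependence created by an involution. Its proof follows the method of [14], and its conclusion has the form used in [15].

**Lemma 2.** *Let $\pi$ be the identity or an involution without fixed points, on a set of at most $n$ nodes. Let $H$ be a random symmetric matrix with centered entries of size $O(1)$ and $H_{xx}=H_{x,\pi x}=0$. Assume that:*

- *the pairs $(H_{xy},H_{\pi x,\pi y})$ are independent for distinct $\pi$-orbits of $\{x,y\}$;*
- *$\mathbb EH_{xy}^2\le s_{xy}$, where $s$ is symmetric and $s_{xy}=s_{\pi x,\pi y}=O(d/n)$;*
- *the row sums of the matrix powers $s^j$ are $O(\sigma^{2j})$ uniformly in $j$, where $\sigma^2=\Theta(d)$.*

*Then for fixed $\epsilon,K>0$, with probability $1-O(n^{-K})$,*
$$\pm H\preceq(1+\epsilon)\sigma I+\sigma^{-1}Q,\qquad Q=\mathrm{Diag}\Big(\sum_yH_{xy}^2\Big).$$

*Proof.* Let $B_{(x,y),(y,z)}=H_{yz}\mathbf 1\{z\ne x\}$ be the nonbacktracking matrix, and let $\ell=\lceil K'\log n\rceil$ with $K'$ a large constant. Then $\mathbb E\|B^\ell\|_F^2$ is at most $n\sum|\mathbb E\prod_i H_{x_{i-1}x_i}|$. The sum runs over closed walks of length $2\ell$ that can backtrack only at their start and midpoint.

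Project a walk to the multigraph whose vertices and edges are the orbits of nodes and of pairs. An orbit of pairs has at most one member at each node, so the projection has no new backtracking. The term vanishes unless every projected edge is crossed at least twice. Suppose the projection has $e$ edges and $e-g+1$ vertices.

We first count projected walks up to isomorphism. Call a vertex special if it is the start or the midpoint, or has degree at least 3. All other vertices have degree 2, so the special degrees sum to at most $6g+2$. The graph is thus a subdivision of one with at most $3g+1$ edges, which leaves $\ell^{O(g+1)}$ possibilities. The walk has a choice only on leaving a special vertex. At most $12g+4$ such steps are first or second crossings of an edge, and at most $2\ell-2e$ are later crossings. So there are at most $\ell^{O(g+1)}(6g+2)^{2\ell-2e}$ shapes.

Now fix a shape and a starting node. An edge crossed $j$ times contributes at most $C^{j-2}s_{xy}$. Steps along old edges are determined by the past. Each of the $g$ steps along a new edge to an old vertex has at most two choices and weight $O(d/n)$. The steps to new vertices form at most $g+1$ runs, since a run can end only at one of those $g$ steps or at the midpoint. A run of length $j$ has total weight $O(\sigma^{2j})$. Therefore
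$$\mathbb E\|B^\ell\|_F^2\le n^2\sigma^{2\ell}\sum_{g,e\le\ell}\ell^{O(g+1)}n^{-g}\Big(\frac{C(g+1)}\sigma\Big)^{2\ell-2e}\le n^3\sigma^{2\ell}.$$
For the last inequality, note that if $C(g+1)>\sigma$, then the final factor is $n^{O(\log\log n)}$ while $g=\Omega(\sqrt{\log n})$. By Markov's inequality, the spectral radius of $B$ is below $z_0=(1+\epsilon)\sigma$ with probability $1-O(n^{-K})$.

By the Ihara–Bass formula [14, Lemma 4.1], a number $z>\max|H_{xy}|$ is an eigenvalue of $B$ exactly when
$$\mathrm{Diag}\Big(1+\sum_y\frac{H_{xy}^2}{z^2-H_{xy}^2}\Big)-\Big(\frac{zH_{xy}}{z^2-H_{xy}^2}\Big)_{x,y}$$
is singular. This matrix is positive definite for large $z$, and hence at $z_0$. Multiply it by $z_0$ and bound the higher order terms by diagonal dominance. This gives $H\preceq z_0I+(z_0^{-1}+O(z_0^{-2}))Q$, as required. The same argument applies to $-H$. ∎

**Profiles.** Cut the real line into *bins* at finitely many points $d+t\sqrt d$, with the values $t$ fixed. The *class* of $x$ consists of its block and the bins of $d_x$ and $\hat d_x$. Since $p>0$, the central limit theorem shows that each class has expected size $\Theta(n)$.

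The *profile* $\tau$ of $x$ records its block and, for each coordinate $j=(\text{layer},\text{direction},\text{class})$, the number $\tau_j$ of arcs of that layer and direction joining $x$ to that class. By (F1) we need only consider profiles with coordinates $O(d)$, and there are $d^{O(1)}$ of them. Let $n_\tau$ be the number of nodes with profile $\tau$.

For a given block and a coordinate $j$ with layer $i$ and class $c$, let $\lambda_j=\Theta(d)$ be the arc rate times the expected number of nodes that would lie in $c$ if given one more layer-$i$ arc. Put
$$\mu_\tau=\frac nk\prod_j\mathbb P\big(\mathrm{Poi}(\lambda_j)=\tau_j\big),\qquad\delta(\tau)=\max_j\big|\tau_j-\lfloor\lambda_j\rfloor\big|.$$

**Lemma 3.** *Fix $c_1>0$. The following hold w.h.p.*

*(a) For all $\tau$, we have $n_\tau\le d^{O(1)}\mu_\tau$ and $|n_\tau-\mu_\tau|\le d^{O(1)}(1+\sqrt{\mu_\tau})+n^{-1/10}\mu_\tau$.*

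*(b) Every ball of radius 2 contains at most $d^{9/10}$ nodes with $\delta\ge c_1d^{3/5}$.*

*Proof.* Fix a set $U$ of at most $d$ nodes, and reveal the arcs that avoid $U$. Define the *provisional* profile of $x\in U$ by ignoring arcs inside $U$ and classifying each remaining arc $xy$ as if it were the only arc between $y$ and $U$. Given what was revealed, all provisional counts are independent Poisson variables. One arc changes a class size by at most 2. By bounded differences, the means are therefore $\lambda_j(1+O(n^{-1/4}))$ except with probability $e^{-n^{1/5}}$.

(a) Let $n'_\tau$ count the nodes $x$ whose provisional profile for $U=\{x\}$ is $\tau$. Its mean is $\mu_\tau(1+O(dn^{-1/4}))$. If $x$ and $y$ are at distance more than 2, their provisional profiles agree with those for $U=\{x,y\}$. On (F1), the closer pairs contribute $O(d^2n'_\tau)$ to $(n_\tau')^2$. Hence
$$\mathrm{Var}\,n'_\tau=O(dn^{-1/4}\mu_\tau^2+d^2\mu_\tau+1).$$
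Markov's and Chebyshev's inequalities and a union bound give (a) for $n'_\tau$. By (F2), true and provisional profiles differ at only $d^{O(1)}$ nodes, and by $O(1)$ in each coordinate. Such a difference changes $\mu_\tau$ by a factor $d^{O(1)}$, so (a) follows.

(b) If the claim fails, then $r=\lceil d^{9/10}\rceil$ such nodes lie on a tree in the ball, with a node set $U$ of size at most $2r+1$. The expected number of trees of this size is $n\,e^{O(r\log d)}$. At least $r/2$ of the $r$ nodes have tree degree at most 8. By (F2), their true and provisional profiles differ by $O(1)$. Provisional profiles are independent of the arcs inside $U$. By Chernoff's bound, $r/2$ of them deviate this much with probability $e^{-\Omega(rd^{1/5})}$. Since $rd^{1/5}\gg\log n+r\log d$, a union bound proves (b). ∎

Call a profile, and any node having it, *rare* if $\mu_\tau\le n_0:=ne^{-d^{1/5}}$. Let $\phi(\tau)$ be obtained by moving each coordinate $\lfloor d^{9/20}\rfloor$ steps toward $\lfloor\lambda_j\rfloor$, stopping there if it arrives. No step decreases $\mu$.

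By Stirling's formula, non-rare profiles have $\delta=O(d^{3/5})$, and profiles with $\mu_\tau\le ne^{-d^{1/5}/2}$ have $\delta=\Omega(d^{3/5})$. For the latter, each step in the most deviant coordinate multiplies $\mu$ by $1+\Omega(d^{-2/5})$. Thus, for every $\tau$,
$$\mu_{\phi(\tau)}\ge\Lambda\min(\mu_\tau,n_0),\qquad\Lambda=e^{\Omega(d^{1/20})}.\tag{4}$$
The factor $\Lambda$ exceeds every power of $d$.

Exchanging layers 1 and 2 acts on classes, coordinates and profiles. We denote this action by $*$. By symmetry, $\mu_{\tau^*}=\mu_\tau$.

**The Relabeling.** Fix $\epsilon\in(0,1)$. Use *inner* bins of length $\epsilon\sqrt d$ covering a window $d\pm C\sqrt d$, together with two outer half-lines. A class is inner if both its bins are. For $C$ large, profiles with more than $\epsilon d$ arcs to non-inner classes have $\mu_\tau\le1/n$. By Lemma 3(a), they do not occur.

We build an involution $\pi$ by pairing nodes within blocks in three stages. Ties are broken by node index.

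*Stage 1: rare nodes.* Go through the rare nodes in increasing order of $\mu_\tau$. Pair each one that is still unpaired with an unpaired node of profile $\phi(\tau^*)$. This is possible by Lemma 3(a) and (4). Indeed, $\mu_\tau\ge d^{-O(1)}$ because $\tau$ occurs, so there are at least $\Lambda\mu_\tau/2$ candidates, while only $d^{O(1)}\mu_\tau$ nodes have been used. If $n/k$ is odd, also pair one node with $\delta=0$ in each block with itself.

Call the nodes used so far *centers*. Let $\mathcal C$ be their set and $T$ its complement. Then $|\mathcal C|\le d^{O(1)}n_0$. By Lemma 3(b), every ball of radius 2 contains $o(d)$ centers.

*Stage 2: their neighbors.* Call a node of $T$ *private* if exactly one arc joins it to $\mathcal C$. By (F2), all but $o(d)$ arcs at a center lead to private nodes. For each pair $\{x,y\}$ of centers and each coordinate $j$ with an inner class, pair as many as possible of the private neighbors of $x$ counted by $j$ with those of $y$ counted by $j^*$. At each center, at most $\epsilon d+o(d)$ arcs fail to lead to a neighbor paired in this way.

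*Stage 3: the other nodes.* Go through the non-rare sets $\{\tau,\tau^*\}$ in decreasing order of $\delta$. Pair unpaired nodes of profile $\tau$ with nodes of profile $\tau^*$ as far as possible. Pair each leftover node, of profile $\tau$ say, with a node of profile $\phi(\tau^*)$. At $\delta=0$ we have $\tau=\tau^*$ and an even number of nodes remains, so nothing is left over.

To see that this works, define the imbalance of $\{\tau,\tau^*\}$ as the number of nodes that it would leave over. By Lemma 3(a), the total imbalance at the start of the stage is at most $d^{O(1)}n_0$. Removing one node changes an imbalance by at most one, so the total over the unprocessed sets never increases. Leftovers therefore use $d^{O(1)}n_0$ nodes in all. By (4), each profile $\phi(\tau^*)$ has at least $\Lambda n_0/2$ nodes, which is enough.

Let $\mathcal B$ consist of the centers, their neighbors, the leftover nodes, and the partners of all these. Then $|\mathcal B|\le n/d^{10}$. Outside $\mathcal B$, partners have profiles $\tau$ and $\tau^*$. We claim that
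$$\|\Delta\|\le\epsilon\sqrt d,\qquad\|Y\Pi\|=o(1),\qquad\|I_{\mathcal C}Y\|\le3\sqrt{\epsilon d}.\tag{5}$$

The first bound holds because $d_{\pi x}$ and $\hat d_x$ either share an inner bin or differ by $O(d^{9/20})$. The second holds because $Y$ maps each block indicator to a vector supported on $\mathcal B$, with entries $O(d)$.

For the third, the arcs paired in Stage 2 cancel in $Y$. So $I_{\mathcal C}Y=K_1-PK_2P^\top$, where $K_1$ and $K_2$ contain the remaining arcs in the center rows of $A$ and $\hat A$. A row sum of $K_iK_i^\top$ counts two-step walks from a center to a center. At most $\epsilon d+o(d)$ of these backtrack. By (F2), $o(d)$ do not. Hence $\|K_i\|^2\le2\epsilon d$, which proves (5).

**Lemma 4.** *W.h.p., $\|I_TYI_T\|\le(\sqrt8+O(\epsilon))\sqrt d$, with an absolute implied constant.*

*Proof.* Condition on all profiles and on all arcs at centers. Call this information $\Sigma$. It determines $\pi$ and $T$.

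A *bundle* $l=(i,c,c')$ is the set of layer-$i$ arcs with tail in $c\cap T$ and head in $c'\cap T$. Let $N_l$ be its matrix, $m_l$ its size, and $u_l,v_l$ its out-degree and in-degree vectors. The last three are determined by $\Sigma$. Nodes of $T$ are non-rare and have $o(d)$ arcs to centers. So the entries of $u_l$ on $c\cap T$ are uniformly $(1+o(1))\lambda_j$ for the relevant coordinate $j$, and likewise for $v_l$.

List each bundle in random order. Permuting its tails or its heads changes neither $\Sigma$ nor the probability of the list. Given $\Sigma$, all lists of tails and of heads are therefore independent uniform orderings of fixed multisets.

*Centering.* We have $I_TYI_T=\sum_l\Phi_l(N_l)$, where
$$\Phi_l(N)=\mathbf 1\{i\ne2\}(N+N^\top)-\mathbf 1\{i\ne1\}P(N+N^\top)P^\top .$$
Put $\bar N_l=u_lv_l^\top/m_l$ and $W_l=N_l-\bar N_l$. By (F3), $N_l$ is within $O(\sqrt d)$ of a matrix that is constant on $(c\cap T)\times(c'\cap T)$ and has norm $\Theta(d)$. The same then holds for $\bar N_l$, so $\|W_l\|=O(\sqrt d)$.

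Outside $\mathcal B$ we have $Pu_l=u_{l^*}$ and $Pv_l=v_{l^*}$. Hence $\|P\bar N_lP^\top-\bar N_{l^*}\|=o(1)$, and the terms $\Phi_l(\bar N_l)$ cancel up to $o(1)$. It remains to bound $H=\sum_l\Phi_l(W_l)$.

*Resampling.* Treat every list independently as follows. Suppose it has length $m$ and multiplicities $u$ on $c\cap T$. Draw the multiplicities $u'$ of $m$ independent uniform samples from $c\cap T$. At each node $x$, keep a uniformly chosen set of $\min(u_x,u_x')$ of its positions. Fill the other positions in uniformly random order so as to obtain the multiplicities $u'$.

By symmetry, the new list is i.i.d. uniform given $\Sigma$. Let $N_l'$ be the new bundles, and put
$$H'=\sum_l\Phi_l\big(N_l'-\mathbb E[N_l'\mid\Sigma]\big).$$
Let $\mathcal Z$ be the set of $x$ for which the new degree of $x$ in layers 0 and 1, plus that of $\pi x$ in layers 0 and 2, exceeds $\sigma^2:=(2+\epsilon)d$. This set depends only on the new multiplicities. Given $\Sigma$, it is independent of the old lists, and $\mathbb P(x\in\mathcal Z)\le n^{-\Omega(1)}$.

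We claim that, given $\Sigma$, with probability $1-O(n^{-10})$,
$$|a^\top H'a|\le(\sqrt8+O(\epsilon))\sqrt d\quad\text{whenever }\|a\|\le1\text{ and }a=0\text{ on }\mathcal Z.\tag{6}$$

The new bundles are distributed as independent Poisson arcs, with $1+o(1)$ times the original rates, conditioned on the bundle sizes. That event has probability $n^{-O(1)}$. It therefore suffices to prove (6) in the Poisson model with failure probability $O(n^{-K})$ for every $K$.

In that model, replace arc counts by indicators, and delete loops and arcs between $x$ and $\pi x$. With probability $1-O(n^{-K})$, only $O(1)$ arcs in each row are deleted or share an entry with another arc. The change in $H'$ then has norm $O(1)$, and the modified rows outside $\mathcal Z$ have squared norm at most $\sigma^2+O(1)$. Lemma 2 applies on $T$ with $s=\sigma^2M$, and gives (6).

*Averaging back.* Let $\mathbb E'$ average over the resampling only. Let $a$ be a unit vector with $|a^\top Ha|=\|H\|$, and put $a'=I_{T\setminus\mathcal Z}\,a$. We show that
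$$\mathbb E'[a'^\top H'a']=a^\top Ha+o(\sqrt d).\tag{7}$$

Fix a bundle and drop its index. Let $(w,w')$ be $(a,a')$ or $(Pa,Pa')$. Then $\mathbb E'\|w-w'\|^2\le n^{-\Omega(1)}$.

Condition on all new multiplicities. The mean of $w'$ at a new tail depends only on the old tail $x$ in that position. Call it $f(x)$, and define $g$ likewise for heads. Tails and heads are resampled independently, so the conditional mean of $w'^\top N'w'$ is
$$f^\top Ng=f^\top Wg+w'^\top\frac{u'v'^\top}{m}w'.\tag{8}$$
Here we used $f^\top u=w'^\top u'$ and $g^\top v=w'^\top v'$.

By Jensen's inequality, summing over the positions that change,
$$\sum_xu_x\big(f(x)-w'(x)\big)^2\le2\sum_x|u_x-u_x'|\,w(x)^2 .$$
We have $u_x=\Theta(d)$ and $\mathbb E'|u_x-u_x'|=o(d)$ uniformly on $c\cap T$. Thus $\mathbb E'\|f-w\|^2=o(1)$ on that set, and similarly for $g$. The first term of (8) therefore has mean $w^\top Ww+o(\sqrt d)$.

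The matrix $u'v'^\top/m-\mathbb E[N'\mid\Sigma]$ has mean zero and mean square norm $O(d^2)$. Its quadratic form has mean zero at $w$, and hence mean $o(1)$ at $w'$. Summing over bundles proves (7).

By Markov's inequality, w.h.p. the probability that (6) fails, given the original multigraph, is at most $n^{-9}$. Since $\|H'\|\le n^2$ always, (6) and (7) prove the lemma. ∎

*Proof of Theorem 2.* Put $X=S-P\hat SP^\top$. Implied constants in this proof do not depend on $\epsilon$.

For $S=L_U/d$ we have $X=(\Delta-Y)/d$. By (5) and Lemma 4,
$$\sqrt d\,\|X\|\le\sqrt8+O(\sqrt\epsilon).\tag{9}$$
By (F3), $S-I=(D/d-I)-M+O(d^{-1/2})$. The diagonal term is $O(1)$ on $\mathcal C$ and $o(1)$ on $T$. Using (5) again,
$$\|(S-I)X\|=O\big(\|I_{\mathcal C}X\|+\|\Pi X\|\big)+o(\|X\|)=O\big(\sqrt{\epsilon/d}\big).\tag{10}$$

For $L_{\sf norm}$, note that $\Delta$ is supported on $\mathcal B$ and that $\|I_{\mathcal B}P\hat AP^\top\|=O(\sqrt d)$ by (F3). Hence $X=-D^{-1/2}YD^{-1/2}+O(1/d)$, and (9) follows as before. By (F3),
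$$(S-I)X=D^{-1/2}M\,(dD^{-1})\,YD^{-1/2}+O(1/d).$$
Since $\|\Pi(dD^{-1}-I)\|=o(1)$ and $\|\Pi Y\|=o(1)$, the final bound in (10) holds here too.

In both cases Lemma 1 gives $\sqrt d\,\mathbb D_h^{\mathcal P}\le\sqrt8\,|h'(1)|+O(\sqrt\epsilon)$ w.h.p., and $\epsilon$ is arbitrary. The limit at $p=1$ follows from Theorem 1. ∎

### 3.2. Stability with a Small Rewiring Ratio

We now show that $\sqrt3$ cannot be replaced by a larger constant. It arises as $\|P-I\|$ for a 3-cycle, whereas a transposition gives 2.

**Theorem 3.** *Let $S=L_U/d$, and fix $k$, $\epsilon>0$ and $h$ as in H1. There are $p_0,c_0>0$ such that, if $0<p\le p_0$ and $\alpha/k+\beta\ge c_0$, then w.h.p.*
$$\sqrt d\;\mathbb D_h^{\mathcal P}\le\sqrt3\,|h'(1)|+\epsilon .$$

*Proof.* We choose $\gamma$ small, then $R$ large, and then $p_0$ and $c_0$. Use a single bin, so that within a block a profile splits by layer as $(\tau_0,\tau_1,\tau_2)$. Let $\xi(x)=(\xi_0,\xi_1,\xi_2)$ be the three layer degrees of $x$, each centered and divided by the square root of its mean.

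Call $x$ *bad* if $\xi_1^2+\xi_2^2\ge R^2$. Independently of the graphs, put each node in a *reserve* with probability $\gamma$. Let $J$ be the set of nodes that are bad or in the reserve. It is independent of layer 0. For large $R$, w.h.p. it contains at most a fraction $2\gamma$ of each block.

*The relabeling.* For each unused bad node $x$, choose two other unused reserve nodes $y,z$ in its block. We require that $\xi(y)$ be within $\gamma$ of $(\xi_0,\xi_2,\xi_1)$. We also require that $\xi(z)$ be within $\gamma$ of either $(\xi_0,\xi_1,\xi_1)$ or $(\xi_0,\xi_2,\xi_2)$. In the first case use the cycle $x\to y\to z\to x$, and in the second use its inverse. Fix all other nodes.

Then $|d_{\pi x}-\hat d_x|=O(\gamma\sqrt d)$ for moved nodes. For fixed nodes it is at most $2R\sqrt{pd}$. So $\|\Delta\|=O(\gamma\sqrt d)$ if $p_0$ is small.

We must check that the choices can be made. There are only $d^{O(1)}$ candidate sets below, and each is larger than any power of $d$. So w.h.p. a fraction at least $\gamma/2$ of each lies in the reserve.

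Treat the rare bad nodes first, in increasing order of $\mu_\tau$. Since $\mu$ is a product over coordinates,
$$\mu_{(\tau_0,\tau_2,\tau_1)}=\mu_\tau,\qquad\mu_{(\tau_0,\tau_1,\tau_1)}\,\mu_{(\tau_0,\tau_2,\tau_2)}=\mu_\tau^2 .$$
Apply $\phi$ to $(\tau_0,\tau_2,\tau_1)$ and to the likelier of the other two profiles. By (4), this supplies $y$ and $z$ exactly as in Stage 1.

Then treat the other bad nodes in decreasing order of $r=\|\xi(x)\|$, where $R\le r=O(d^{1/10})$. In this range, Lemma 3(a) and Stirling's formula give the counts in each block by the standard Gaussian density, up to a factor $1+o(1)$. The number of nodes used so far in the block is thus at most
$$d^{O(1)}n_0+Cr\,(n/k)\,e^{-r^2/2}.\tag{11}$$

The target for $y$, and one of the targets for $z$, have norm at most $r$. The ball of radius $\gamma$ around such a target contains a ball of radius $\gamma/4$ inside $\{\|\xi\|\le r-\gamma/2\}$. Each target therefore has at least
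$$c\,\gamma^4e^{\gamma r/2}\,(n/k)\,e^{-r^2/2}$$
candidates in the reserve. Here $c$ and $C$ are absolute constants.

For large $R$, this is more than ten times the second term of (11). It also dominates the first term. For $r\le d^{1/20}$ this follows from the definition of $n_0$. For larger $r$, use $n_0\le ne^{-r^2/2}$, which holds because $x$ is not rare. So all choices can be made.

*The norm.* Put $W_i=A_i-\mathbb EA_i$. Since $\pi$ preserves blocks,
$$Y=(W_0P-PW_0)P^\top+W_1-PW_2P^\top .$$
Take $p_0\le\gamma$ and $c_0$ large. By Chernoff's bound, w.h.p. all $d_x$ and $\hat d_x$ lie in $(1\pm\gamma)d$. Moreover, every node has at most $3\gamma d$ arcs in each of layers 1 and 2, and at most $3\gamma d$ layer-0 arcs to $J$.

We apply Lemma 2 with the identity permutation, after removing loops and multiplicities at a cost $O(1)$. With $\sigma^2=3\gamma d$, it shows that $W_1$, $W_2$ and $I_JW_0I_J$ have norm $O(\sqrt{\gamma d})$.

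For the part of $W_0$ between $J$ and $J^c$, we may take $\sigma^2=\sqrt{3\gamma}\,d$. Optimizing the relative weight of the two sides in the quadratic form gives
$$\|I_{J^c}W_0I_J\|^2\le\Big((1+\gamma)\sigma+\frac{(1+2\gamma)d}\sigma\Big)\Big((1+\gamma)\sigma+\frac{4\gamma d}\sigma\Big)=(1+O(\sqrt\gamma))\,d .$$

Now $W_0P-PW_0=W_0(P-I)-(P-I)W_0$, where $P-I$ is supported on $J\times J$ and has norm at most $\sqrt3$. The $J^c\times J^c$ block of this commutator is zero, and its $J\times J$ block has norm $O(\sqrt{\gamma d})$. Each of its two off-diagonal blocks has norm at most $\sqrt3\,\|I_{J^c}W_0I_J\|$. Hence $X=(\Delta-Y)/d$ satisfies
$$\sqrt d\,\|X\|\le\sqrt3+O(\sqrt\gamma).$$

Finally, $Y\Pi=(I-P)I_JW_0\Pi+(W_1-PW_2)\Pi$. By Chebyshev's inequality, $\|I_JW_0\Pi\|_F^2\le3k\gamma d$ w.h.p. Together with $\|D/d-I\|\le\gamma$, this gives $\|(S-I)X\|=O(\sqrt{k\gamma/d})$. The spectra lie in $[0,4]$, so the constant in Lemma 1 depends only on $h$. That lemma completes the proof when $\gamma$ is small enough. ∎

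## 4. Numerical comparison

We ran no new simulations, but the data of [1, Fig. 1(b)] allow a comparison. They use $L_{\sf norm}$ with $k=2$, $\alpha=13$ and $\beta=2$, so that $d\approx64.6$ at $n=2000$. Table 1 compares the reported fixed-label distances with the leading term $|h'(1)|\sqrt{8p/d}$ of Theorem 1.

**Table 1.** Reported distances and the leading term of the lower bound.

| $p$ | $e^{-L_{\sf norm}}$, reported | leading term | $e^{L_{\sf norm}}$, reported | leading term |
|---|---|---|---|---|
| 0.1 | 0.044 | 0.041 | 0.322 | 0.302 |
| 0.5 | 0.093 | 0.092 | 0.684 | 0.676 |
| 0.9 | 0.122 | 0.123 | 0.899 | 0.907 |

Although the theorem is asymptotic, the values agree within 7%. The ratio between the high pass and low pass columns is close to $e^2$, which is the ratio of the magnitudes of the two slopes at 1.

**Conclusions.** On planted partition graphs of logarithmic degree, every filter satisfying H1 is stable modulo permutation under random rewiring at a fixed ratio. When $h'(1)\ne0$, the distance has order exactly $1/\sqrt d$. For the unnormalized Laplacian, the constant lies between $\sqrt3\,|h'(1)|$ and $\sqrt8\,|h'(1)|$, and both ends are optimal. We have not determined the exact constant for each $0<p<1$, nor the exact order when $h'(1)=0$.
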